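\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\wt}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Reconstruction from one Fourier coefficient]{Reconstruction up to symmetry from one Fourier coefficient for bilinear SPDEs with smooth nondegenerate fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

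\begin{document}

\begin{abstract}
We consider nonnegative solutions of linear parabolic equations on a compact domain or manifold with infinite-dimensional multiplicative Gaussian noise. The noise is smooth and nondegenerate in space and fractional in time, with any Hurst parameter $H\in(0,1)$, and integration is pathwise. We prove that one path of a single linear measurement, observed for an arbitrarily short time, almost surely determines $H$ and, on the support of the sensor, the covariance of the noise and the solution weighted by the sensor. At each time the only ambiguity is a change of variables preserving the covariance. Neither diagonalizability nor genericity of the coefficients is assumed. When there are no symmetries, one Fourier coefficient generates the filtration of the entire noise. On the torus, for isotropic noise that is white in time, the total mass determines the noise up to one rigid motion and identifies the diffusivity exactly.

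\vskip 0.3 true cm
\noindent{\bf AMS 2020:} Primary 60H15; Secondary 62M05, 60G22, 60G35 \vskip 0.2 true cm
\noindent{\bf Keywords:} Stochastic PDE, multiplicative noise, partial observation, exact estimates, parabolic Anderson model, filtrations
\end{abstract}
\maketitle

\section{Introduction}

Statistical inference for a stochastic partial differential equation (SPDE) depends on how much of the solution can be seen. In the spectral approach one records the first $N$ Fourier coefficients on a finite time interval. For diagonalizable equations with additive noise these are Ornstein--Uhlenbeck processes. Finitely many of them form a regular experiment, and a drift parameter is identified only as $N\to\infty$; see Huebner and Rozovskii \cite{HR} and the survey \cite{C18}. The local measurements of Altmeyer and Rei\ss{} \cite{AR}, extended to multiplicative space-time white noise by Jan\'ak and Rei\ss{} \cite{JR}, are studied in a similar limit, in which the sensor shrinks to a point.

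Multiplicative noise can behave differently. Cialenco and Lototsky \cite{CL} found that for diagonalizable bilinear equations the drift parameter can be computed exactly from finitely many Fourier coefficients. Cialenco \cite{C10} extended this to fractional noise and to the Hurst parameter. That paper, which is our starting point, observes that with one driving fractional Brownian motion each Fourier coefficient generates the $\sigma$-algebra of the noise. It also observes that with $n$ driving motions one can eliminate the noise from $n+1$ coefficients. Both arguments use the explicit solution, and they suggest that the phenomenon is confined to commuting operators and to noise of low dimension.

We show that it is not. Consider the equation and the scalar observation
\begin{equation}\label{eq:main}
du(t,x)=\cA u(t,x)\,dt+u(t,x)\,dW(t,x),\qquad y(t)=\int_X\varphi(x)u(t,x)\,dx .
\end{equation}
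Here $X$ is a compact domain or manifold, $\cA$ is an elliptic operator of second order with smooth coefficients, and $u(0)$ is nonnegative and nonzero. The sensor $\varphi$ is smooth, and $u$ and $\varphi$ vanish on the boundary. The noise is fractional in time and has a smooth, nondegenerate spatial covariance $Q$, so it contains infinitely many independent fractional Brownian motions. When $\varphi$ is an eigenfunction of the Laplacian, $y$ is one Fourier coefficient.

Our main result, Theorem \ref{th:main}, says that a path of $y$ on any time interval almost surely determines $H$, the restriction of $Q$ to the support of $\varphi$, and the measure $\varphi u(t)\,dx$ at every time of the interval. At each time this holds up to a homeomorphism preserving $Q$. If $Q$ and the sign pattern of $\varphi$ have no common symmetry, one Fourier coefficient therefore determines all the others, by a rule that does not depend on $\cA$, $H$ or $u(0)$. It also generates the filtration of the whole noise (Theorem \ref{th:filtration}). In that case observing one coefficient and observing the entire solution are the same statistical experiment.

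For the parabolic Anderson model $du=\theta\Delta u\,dt+u\,dW$ on the torus, with isotropic noise as above and $H=1/2$, there is a continuous group of symmetries. The total mass $\int u\,dx$ is a martingale, and $\theta$ does not appear in its differential. We prove that it nevertheless identifies $\theta$ exactly, and that it determines the noise up to a single rigid motion fixing $u(0)$ (Theorem \ref{th:torus}). That last ambiguity cannot be removed.

We do not know of an earlier result that recovers an infinite-dimensional driving noise from one linear measurement of an SPDE. The closest work is of two kinds. In filtering, Crisan, Kouritzin and Xiong \cite{CKX} use the quadratic variation of an observation with signal dependent noise to confine the signal to a level set. In inverse problems, Helin, Lassas, Oksanen and Saksala \cite{HLOS} recover a metric from one realization of a wave driven by additive noise, observed on an open set for infinite time, and Assaad \cite{As} recovers a manifold from the law of a scalar process built from its heat semigroup. Small-time asymptotics of the total mass of the parabolic Anderson model are studied by Gaudreau Lamarre and Pan \cite{GP}.

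In Section \ref{sec:prelim} we define the solution and show that iterated covariations of $y$ give a family of functionals of $\varphi u(t)$ indexed by trees. Reading a diffusion coefficient from the law of the iterated logarithm is a device from the theory of true roughness \cite{FS}. Tree functionals do not determine a weighted kernel in general, as is known from fractional isomorphism of graphons \cite{GR}, and only some combinations of them are observed. Section \ref{sec:sep} contains the main step: the states at which our reconstruction fails lie in sets of infinite codimension, which the solution never visits. The conclusion resembles the identification of almost all graphs from degrees \cite{BES}, and the dimension count is of the kind used in \cite{SYC}. Section \ref{sec:rec} proves the reconstruction theorems, Section \ref{sec:torus} treats the torus, and Section \ref{sec:ex} gives examples.

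The results concern exact observation in continuous time. The reconstruction takes infinitely many limits, so it is not closed-form in the sense of \cite{CL,C10}, and we claim no stability under sampling or measurement error. Noise that is white in space is not covered. For $H\ne1/2$ we use pathwise integration instead of the Wick integral of \cite{C10}.

\section{Preliminary results}\label{sec:prelim}

\subsection{The equation and its solution}

Let $X$ be a compact connected smooth Riemannian manifold of dimension $d\ge1$, with volume $dx$ and with smooth, possibly empty, boundary. Let $\cA$ be a second order differential operator with smooth real coefficients and positive definite principal part, with zero boundary conditions. Let $W^H_j$, $j\ge1$, be independent standard fractional Brownian motions on $[0,T]$ with Hurst parameter $H\in(0,1)$. For real $V_j\in C^\infty(X)$ put
$$
W(t,x)=\sum_{j\ge1}V_j(x)W_j^H(t),\qquad Q(x,x')=\sum_{j\ge1}V_j(x)V_j(x').
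$$

\begin{definition}
A \emph{model} is a collection $\fm=(X,\cA,(V_j),H,u_0,\varphi)$ such that
\begin{itemize}
\item[(A1)] $\sum_j\|V_j\|_{C^l(X)}<\infty$ for every $l$;
\item[(A2)] the linear span of the $V_j$ is dense in $C(X)$;
\item[(A3)] $u_0\in L^2(X)$ is deterministic, nonnegative and nonzero;
\item[(A4)] $\varphi\in C^\infty(X)$ is real, is not identically zero, and vanishes on $\partial X$.
\end{itemize}
We denote the support of $\varphi$ by $S$.
\end{definition}

All measures below are finite and signed. Write $Q\nu(x)=\int Q(x,x')\,\nu(dx')$. By (A2),
\begin{equation}\label{eq:pd}
\int Q\nu\,d\nu=\sum_j\Big(\int V_j\,d\nu\Big)^2>0\qquad\text{if }\nu\ne0 .
\end{equation}
In particular, if $\nu\neq0$ is carried by $S$, then $Q\nu$ is not identically zero on $S$.

By (A1), the paths of $W$ lie almost surely in the Polish space $\bW$ of continuous maps $w:[0,T]\to C^\infty(X)$ with $w(0)=0$. Following Doss \cite{Do} and Sussmann \cite{Su}, the solution driven by $w\in\bW$ is $u=e^{w}v$, where $v$ is the variational solution of
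\begin{equation}\label{eq:v}
\partial_tv=\cA_wv,\quad v(0)=u_0,\qquad
\cA_w=e^{-w}\cA e^{w}=\cA+[\cA,w]+\tfrac12[[\cA,w],w].
\end{equation}
For $H=1/2$ this is the Stratonovich solution. The It\^o solution is obtained by replacing $\cA$ with $\cA-\frac12Q(x,x)$.

By parabolic regularity and the strong maximum principle, $v$ is smooth in $x$, $C^1$ in $t$ and strictly positive at interior points for $t>0$. At such points,
\begin{equation}\label{eq:w}
w(t,x)-w(s,x)=\ln\frac{u(t,x)}{u(s,x)}-\int_s^t\frac{\cA u(r,x)}{u(r,x)}\,dr,\qquad 0<s<t .
\end{equation}
We work with the measures $\rho_t=\rho_t^w=\varphi u(t)\,dx$. For $t>0$ the support of $\rho_t$ is $S$, and $y(t)=\rho_t(X)$.

\begin{lemma}\label{lem:sol}
\begin{itemize}
\item[(a)] The map $w\mapsto\rho^w$ extends to a smooth map from $C([0,T];C^2(X))$ to $C([0,T];L^1(X))$.
\item[(b)] Let $t>0$. Let $\gamma_n:[0,T]\to[0,1]$ be smooth, with $\gamma_n(t)=1$ and with supports shrinking to $t$. Then the derivative of $w\mapsto\rho^w_t$ in the direction $\gamma_nV_j$ converges to $V_j\rho_t^w$ in $L^1(X)$.
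\item[(c)] For $\kappa\in C^\infty(X^n)$ and $s,t\in[0,T]$,
$$
\Big|\int\kappa\,d\rho_s^{\otimes n}-\int\kappa\,d\big(e^{w(s)-w(t)}\rho_t\big)^{\otimes n}\Big|\le C\|\kappa\|_{C^2}|s-t|,
$$
where $C=C(\fm,n,w)$ is locally bounded in $w$.
\end{itemize}
\end{lemma}

\begin{proof}
The operator $v\mapsto(\partial_tv-\cA_wv,v(0))$ is an isomorphism from $L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$ onto $L^2(0,T;H^{-1})\times L^2$, and the first space embeds in $C([0,T];L^2)$; see \cite[Chapter 3]{LM}. This operator is a continuous quadratic polynomial in $w$, and inversion is smooth. This gives (a).

The derivative in (b) is $\varphi e^{w(t)}(V_jv(t)+v_n(t))$. Here $v_n$ solves \eqref{eq:v} with zero initial value and with the source $\gamma_n[\cA_w,V_j]v$. The commutator has order one, so the source tends to zero in $L^2((0,T)\times X)$. Hence $v_n(t)\to0$ in $L^2$.

If $\psi$ is smooth and vanishes on $\partial X$, then $\frac d{dt}\int\psi v\,dx=\int v\,\cA_w^*\psi\,dx$, where $\cA_w^*$ is the formal adjoint. Thus $|\int\psi\,(v(s)-v(t))\,dx|\le C\|\psi\|_{C^2}|s-t|$. The two measures in (c) have densities $\varphi e^{w(s)}v(s)$ and $\varphi e^{w(s)}v(t)$. Replacing one by the other in one variable at a time proves (c).
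\end{proof}

\subsection{Tree functionals}

For a functional $f(\rho)=\int\kappa\,d\rho^{\otimes n}$, let $D^kf(\rho)[\eta_1,\dots,\eta_k]$ be the $k$-th derivative at zero of the map $C(X)\ni\eta\mapsto f(e^\eta\rho)$. It is obtained by multiplying $\kappa$ by
\begin{equation}\label{eq:D}
\prod_{i=1}^k\big(\eta_i(x_1)+\dots+\eta_i(x_n)\big).
\end{equation}
In particular $Df(\rho)[\eta]=\int\eta\,d\mu_f$, where $\mu_f$ has a bounded density with respect to $\rho$. We put $\nabla f=Q\mu_f$. This is a smooth function on $X$ that depends on $\rho$, and
\begin{equation}\label{eq:grad}
\int\nabla f\,d\nu=Df(\rho)[Q\nu]\qquad\text{for every measure }\nu .
\end{equation}

Let $\cT$ be the real vector space with basis the isomorphism classes of finite unrooted trees. A tree $f$ on the vertices $1,\dots,n$ defines the functional
$$
f(\rho)=\int\prod_{\{i,j\}\text{ edge of }f}Q(x_i,x_j)\,\rho(dx_1)\cdots\rho(dx_n),
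$$
and this extends linearly to $\cT$. The tree $\bullet$ with one vertex gives $\bullet(\rho_t)=y(t)$.

Given trees $g,f_1,\dots,f_k$, choose for each $i$ a vertex of $g$ and a vertex of $f_i$, and join these two vertices by an edge. Let $g\langle f_1,\dots,f_k\rangle$ be the sum of the resulting trees over all choices, and extend this operation multilinearly. It is symmetric in the $f_i$, and $\Gamma(f,g):=g\langle f\rangle$ is symmetric in $f$ and $g$. These operations do not refer to a model. In every model, \eqref{eq:D} gives
\begin{equation}\label{eq:graft}
g\langle f_1,\dots,f_k\rangle(\rho)=D^kg(\rho)[\nabla f_1,\dots,\nabla f_k],\qquad
\Gamma(f,f)(\rho)=\int Q\mu_f\,d\mu_f .
\end{equation}
Let $\cG$ be the smallest subspace of $\cT$ that contains $\bullet$ and is closed under $\Gamma$. We write $f^k$ for a list of $k$ copies of $f$.

\begin{lemma}\label{lem:closed}
If $g,f_1,\dots,f_k\in\cG$, then $g\langle f_1,\dots,f_k\rangle\in\cG$.
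\end{lemma}

\begin{proof}
In $\Gamma(f_0,g\langle f_1,\dots,f_k\rangle)$ the tree $f_0$ is joined either to $g$ or to one of the $f_i$. The terms of the first kind sum to $g\langle f_0,\dots,f_k\rangle$. Take the terms in which $f_0$ is joined to a given $f_i$, and add the same terms with $f_0$ and $f_i$ exchanged. The result is $g\langle f_1,\dots,\Gamma(f_0,f_i),\dots,f_k\rangle$. These identities are multilinear, so we may set all the $f_i$ equal to any $f\in\cT$. We obtain
$$
g\langle f^{k+1}\rangle=\Gamma\big(f,g\langle f^k\rangle\big)-\frac k2\,g\big\langle\Gamma(f,f),f^{k-1}\big\rangle .
$$
The lemma follows by polarization and induction on $k$.
\end{proof}

In particular $\cG$ contains the stars $s_k=\bullet\langle\bullet^k\rangle$, for which
$$
s_k(\rho)=\int(Q\rho)^k\,d\rho,\qquad k\ge0 .
$$

\subsection{Covariations along a path}

For small $\delta>0$ put $\omega_H(\delta)=\delta^H\sqrt{2\ln\ln(1/\delta)}$ and $w_{t,\delta}=w(t+\delta)-w(t)$. Fix a countable dense subset of $L^1(X)$. Let $\Omega^0_\fm$ be the Borel set of those $w\in\bW$ for which, for almost every $t$ and every $\psi$ in this subset,
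\begin{equation}\label{eq:lil}
\limsup_{\delta\downarrow0}\frac{\|w_{t,\delta}\|_\infty}{\omega_H(\delta)}<\infty,\qquad
\limsup_{\delta\downarrow0}\frac{|\int\psi\, w_{t,\delta}\,dx|^2}{\omega_H(\delta)^2}=\int\psi\,Q(\psi\,dx)\,dx .
\end{equation}

\begin{lemma}\label{lem:cov}
We have $\bP(W\in\Omega_\fm^0)=1$. If $w\in\Omega^0_\fm$ and $f\in\cT$, then for almost every $t$
$$
\limsup_{\delta\downarrow0}\frac{|f(\rho_{t+\delta})-f(\rho_t)|^2}{\omega_H(\delta)^2}=\Gamma(f,f)(\rho_t).
$$
\end{lemma}

\begin{proof}
Fix $t<T$. The process $\int\psi W\,dx$ is a multiple of a fractional Brownian motion, so the second relation in \eqref{eq:lil} is its law of the iterated logarithm \cite{Ar}. For small fixed $\delta_0$, the variables $\sup_{\delta\le\delta_0}|W^H_j(t+\delta)-W^H_j(t)|/\omega_H(\delta)$ are identically distributed and finite. They are integrable by Fernique's theorem, and (A1) gives the first relation. Fubini's theorem proves the first claim.

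The first relation in \eqref{eq:lil} extends the second to all $\psi\in L^1(X)$, and so to the density of $\mu_f$ at $\rho_t$. By Lemma \ref{lem:sol}(c) and Taylor's formula,
$$
f(\rho_{t+\delta})-f(\rho_t)=\int w_{t,\delta}\,d\mu_f+O\big(\|w_{t,\delta}\|_\infty^2+\delta\big).
$$
The remainder is $o(\omega_H(\delta))$, and \eqref{eq:graft} completes the proof.
\end{proof}

\section{Separation of points}\label{sec:sep}

For a measure $\rho$ define the continuous map
$$
E_\rho:S\to\bR^{\mathbb N},\qquad E_\rho(x)=\big(\nabla s_k(x)\big)_{k\ge0}.
$$

\begin{definition}
A measure $\rho$ with support $S$ is \emph{separating} if, for $x_1,\dots,x_4\in S$,
$$
E_\rho(x_1)+E_\rho(x_2)=E_\rho(x_3)+E_\rho(x_4)\quad\Longrightarrow\quad
\delta_{x_1}+\delta_{x_2}=\delta_{x_3}+\delta_{x_4}.
$$
\end{definition}

In this case $E_\rho$ is injective. We prove that the solution is separating at all positive times, whatever the symmetries of the model. The first lemma is deterministic.

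\begin{lemma}\label{lem:rank}
Let $\rho$ have support $S$, and assume that $U=Q\rho$ is not constant on any nonempty open subset of $\{\varphi\neq0\}$. Let $\xi=Q\nu$, where $\nu\ne0$ is carried by $S$. Then the matrix $\big(D^2s_k(\rho)[\xi,V_j]\big)_{k\ge0,\,j\ge1}$ has infinite rank.
\end{lemma}

\begin{proof}
Write $K\eta=Q(\eta\rho)$. For a polynomial $F$, the functional $s_F(\rho)=\int F(Q\rho)\,d\rho$ is a linear combination of stars, and
\begin{align*}
D^2s_F(\rho)[\xi,\eta]=\int\Big(&F(U)\xi\eta+F'(U)\big(\xi K\eta+\eta K\xi+K(\xi\eta)\big)\\
&+F''(U)\,K\xi\,K\eta\Big)\,d\rho .
\end{align*}
By the symmetry of $Q$ this equals $\int\eta\,T_F\,d\rho$, where
$$
T_F=F(U)\xi+F'(U)K\xi+K\big(F'(U)\xi\big)+\xi K\big(F'(U)\big)+K\big(F''(U)K\xi\big).
$$
The map $\psi\mapsto(\int V_j\psi\,d\rho)_j$ is injective on $C(S)$ by (A2). It therefore suffices to prove that the space $\mathcal L=\{T_F|_S: F\text{ a polynomial}\}$ has infinite dimension. Suppose that it does not. Then $\mathcal L$ is closed under pointwise limits. In particular it contains $T_F|_S$ for every $F\in C^2(\bR)$.

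Fix a countable dense set of functions $p\in C(X)$. By Lebesgue's differentiation theorem for measures, almost every $a\in\bR$ has the following properties, where $J_\varepsilon=[a-\varepsilon,a+\varepsilon]$. First, $U_*|\rho|(J_\varepsilon)=O(\varepsilon)$. Second, for each $p$ in the dense set there is a constant $c$ such that the total variation of $U_*(p\rho)-c\,\mathrm{Leb}$ on $J_\varepsilon$ is $o(\varepsilon)$.

Take such an $a$. Choose $\chi\in C_c^\infty(-1,1)$ with $\chi'(0)=1$, and put $F_\varepsilon(r)=\varepsilon\chi((r-a)/\varepsilon)$. We claim that for all $p\in C(X)$
$$
\int F_\varepsilon'(U)\,p\,d\rho\to0,\qquad \int F_\varepsilon''(U)\,p\,d\rho\to0 .
$$
By the first property, the first integral is $O(\varepsilon)$ and the second is at most $C\|p\|_\infty$ in absolute value. By the second property and $\int\chi''=0$, the second integral tends to zero on the dense set. This proves the claim. It follows that $T_{F_\varepsilon}$ converges pointwise to $\mathbf 1_{\{U=a\}}K\xi$. So this function belongs to $\mathcal L$ for almost every $a$.

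By \eqref{eq:pd}, $\xi$ is not identically zero on $S$. Hence $\xi\rho\neq0$, and $K\xi$ is not identically zero on $S$ either. Choose a nonempty connected open subset of $\{\varphi\ne0\}$ on which $K\xi$ has no zero. Its image under $U$ is a nontrivial interval. For $a$ in this interval the functions $\mathbf 1_{\{U=a\}}K\xi$ are nonzero on $S$ and have disjoint supports. Infinitely many of them belong to $\mathcal L$, which is a contradiction.
\end{proof}

The next lemma shows that the solution avoids sets defined by infinitely many independent equations, even if these equations contain finitely many free parameters.

\begin{lemma}\label{lem:null}
Let $P$ be $X^4$ or a single point. For $k\geq0$ let
$$
\Theta_k(\rho,p)=\int\kappa_k(p,\cdot)\,d\rho^{\otimes n_k},\qquad \kappa_k\in C^\infty(P\times X^{n_k}).
$$
Almost surely there is no $(t,p)\in(0,T]\times P$ at which all $\Theta_k(\rho_t,p)$ vanish and the matrix $\big(D\Theta_k(\rho_t,p)[V_j]\big)_{k,j}$ has infinite rank.
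\end{lemma}

\begin{proof}
Fix $\alpha\in(0,H)$ and an integer $m>(1+\dim P)/\alpha$. Fix also a countable family of smooth functions $\gamma:[0,T]\to[0,1]$ that vanish near zero. We choose it so that for every $t>0$ it contains functions with $\gamma(t)=1$ supported arbitrarily close to $t$.

Choose indices $k_1,\dots,k_m$ and $j_1,\dots,j_m$, and one function $\gamma$ of the family. For $z\in\bR^m$ put
$$
\ell_z=\gamma\sum_{i=1}^mz_iV_{j_i},\qquad
\Theta^w(z,t,p)=\big(\Theta_{k_i}(\rho_t^{w+\ell_z},p)\big)_{i=1}^m .
$$
Let $N$ be the set of $w$ for which, at some $(t,p)\in[0,T]\times P$, we have $\Theta^w(0,t,p)=0$ and $\det\partial_z\Theta^w(0,t,p)\ne0$. By Lemma \ref{lem:sol}(a) and compactness, $N$ is a countable union of closed sets. By Lemma \ref{lem:sol}(b), every path violating the conclusion belongs to one of the countably many sets $N$. It remains to show that $\bP(W\in N)=0$.

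Let $w$ be $\alpha$-H\"older continuous with values in $C(X)$. By (A1), almost every path of $W$ has this property. Consider a zero of $\Theta^w$ at which $\partial_z\Theta^w$ is invertible. The derivative is jointly continuous, so any two zeros $(z,t,p)$ and $(z',t',p')$ in a small neighborhood satisfy
\begin{align*}
|z-z'|&\le C\,|\Theta^w(z,t,p)-\Theta^w(z',t,p)|\\
&=C\,|\Theta^w(z',t',p')-\Theta^w(z',t,p)|
\le C'\big(|t-t'|+\operatorname{dist}(p,p')\big)^\alpha .
\end{align*}
The last step uses Lemma \ref{lem:sol}(c). The $z$-coordinates of these zeros thus form an $\alpha$-H\"older image of a subset of $[0,T]\times P$, which has Hausdorff dimension less than $m$. Countably many such neighborhoods suffice. Hence $\{z:w+\ell_z\in N\}$ has Lebesgue measure zero.

By Fubini's theorem, $\bP(W+\ell_z\in N)=0$ for some $z$. A smooth function vanishing near zero belongs to the Cameron--Martin space of fractional Brownian motion \cite{DU}. So $W+\ell_z$ and $W$ have equivalent laws, and $\bP(W\in N)=0$.
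\end{proof}

\begin{proposition}\label{prop:sep}
In every model, almost surely, $\rho_t$ is separating for all $t\in(0,T]$.
\end{proposition}

\begin{proof}
Let $O$ be a nonempty member of a countable base of open subsets of $\{\varphi\ne0\}$. Choose distinct points $x_0,x_1,\dots$ in $O$, and put $\Theta_k(\rho)=Q\rho(x_{k+1})-Q\rho(x_0)$. Then
$$
D\Theta_k(\rho_t)[V_j]=\int\big(Q(x_{k+1},\cdot)-Q(x_0,\cdot)\big)V_j\,d\rho_t .
$$
The functions in parentheses are linearly independent on $S$ by \eqref{eq:pd}. By (A2), this matrix has infinite rank for every $t>0$. Lemma \ref{lem:null} shows that, almost surely, $Q\rho_t$ is never constant on $O$. So almost surely Lemma \ref{lem:rank} applies to $\rho_t$ for all $t>0$.

Now, for $p=(x_1,\dots,x_4)\in X^4$, put $\nu_p=\delta_{x_1}+\delta_{x_2}-\delta_{x_3}-\delta_{x_4}$ and
$$
\Theta_k(\rho,p)=\int\nabla s_k\,d\nu_p=Ds_k(\rho)[Q\nu_p],
$$
where we used \eqref{eq:grad}. Then $D\Theta_k(\rho,p)[V_j]=D^2s_k(\rho)[Q\nu_p,V_j]$. If $\rho_t$ is not separating, all $\Theta_k(\rho_t,p)$ vanish for some $p\in S^4$ with $\nu_p\ne0$. By Lemma \ref{lem:rank} the matrix of derivatives has infinite rank there. Lemma \ref{lem:null} excludes this.
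\end{proof}

\section{Exact reconstruction}\label{sec:rec}

Let $\Omega_\fm$ be the set of $w\in\Omega^0_\fm$ for which $\rho^w_t$ is separating for all $t\in(0,T]$. By Lemma \ref{lem:cov} and Proposition \ref{prop:sep}, $\bP(W\in\Omega_\fm)=1$. This set depends on the model $\fm$ alone. In the next theorem the two models need have nothing in common, not even the dimension.

\begin{theorem}\label{th:main}
Let $\fm$ and $\wt\fm$ be models, satisfying {\rm(A1)--(A4)}, and let $w\in\Omega_\fm$ and $\wt w\in\Omega_{\wt\fm}$. Assume that $y=\wt y$ on a nonempty open interval $I\subset(0,T)$. Then $H=\wt H$, and for every $t\in I$ there is exactly one homeomorphism $\Psi_t:S\to\wt S$ such that
\begin{equation}\label{eq:iso}
\wt Q(\Psi_tx,\Psi_tx')=Q(x,x')\quad(x,x'\in S),\qquad (\Psi_t)_*\rho_t=\wt\rho_t .
\end{equation}
The map $t\mapsto\Psi_t$ is continuous for the uniform topology.
\end{theorem}

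\begin{proof}
\emph{Step 1: the observable functionals.} Apply Lemma \ref{lem:cov} to $f=\bullet$ in both models. By \eqref{eq:pd}, both upper limits are positive and finite for almost every $t\in I$. If $H\ne\wt H$, then $\omega_H/\omega_{\wt H}$ tends to zero or to infinity, which is impossible. So $H=\wt H$.

Consider the space of $f\in\cT$ such that $f(\rho_t)=f(\wt\rho_t)$ on $I$, each side being computed with its own covariance. It contains $\bullet$. By Lemma \ref{lem:cov} and continuity in $t$, it contains $\Gamma(f,f)$ whenever it contains $f$. By polarization it contains $\cG$.

\emph{Step 2: exponential moments.} Fix $t\in I$ and omit it from the notation. For $f,g\in\cG$, formula \eqref{eq:graft} gives
$$
g\big(e^{\nabla f}\rho\big)=\sum_{k\ge0}\frac1{k!}\,g\langle f^k\rangle(\rho).
$$
By Lemma \ref{lem:closed} and Step 1, this number is the same in both models. Let $f=\sum_kc_ks_k$ be a finite combination of stars, so that $\nabla f=c\cdot E_\rho$ on $S$. Taking $g=\bullet$ and $g=\Gamma(\bullet,\bullet)$, we see that the two models give the same values to
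$$
\int e^{c\cdot E_\rho(x)}\rho(dx)\quad\text{and}\quad
\iint e^{c\cdot(E_\rho(x)+E_\rho(x'))}Q(x,x')\,\rho(dx)\rho(dx').
$$
By the Stone--Weierstrass theorem, such exponentials determine compactly supported measures on $\bR^{\mathbb N}$. Writing $\Sigma_\rho(x,x')=E_\rho(x)+E_\rho(x')$, we obtain
\begin{equation}\label{eq:push}
(E_\rho)_*\rho=(E_{\wt\rho})_*\wt\rho,\qquad
(\Sigma_\rho)_*(Q\cdot\rho\otimes\rho)=(\Sigma_{\wt\rho})_*(\wt Q\cdot\wt\rho\otimes\wt\rho).
\end{equation}

\emph{Step 3: the homeomorphism.} The maps $E_\rho$ and $E_{\wt\rho}$ are continuous injections of compact sets. The measures in the first identity of \eqref{eq:push} therefore have supports $E_\rho(S)$ and $E_{\wt\rho}(\wt S)$, and these sets coincide. Thus $\Psi=E_{\wt\rho}^{-1}\circ E_\rho$ is a homeomorphism with $\Psi_*\rho=\wt\rho$.

By the second identity, the image under $\Sigma_\rho$ of the symmetric measure
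$$
\big(Q(x,x')-\wt Q(\Psi x,\Psi x')\big)\,\rho(dx)\rho(dx')
$$
is zero. Since $\rho$ is separating, $\Sigma_\rho$ is injective on unordered pairs. So this measure annihilates all symmetric continuous functions, and hence it vanishes. As $\rho\otimes\rho$ has support $S\times S$, we obtain \eqref{eq:iso}.

\emph{Step 4: uniqueness and continuity.} Any $\Psi$ satisfying \eqref{eq:iso} has $E_{\wt\rho}\circ\Psi=E_\rho$, so it is unique. By \eqref{eq:pd},
$$
d_Q(x,x')=\big(Q(x,x)+Q(x',x')-2Q(x,x')\big)^{1/2}
$$
is a metric, and by compactness it induces the topology of $S$. Homeomorphisms preserving the covariance are isometries from $(S,d_Q)$ onto $(\wt S,d_{\wt Q})$. They form a compact set by the Arzel\`a--Ascoli theorem. If $t_n\to t$, every limit point of $\Psi_{t_n}$ satisfies \eqref{eq:iso} at time $t$, and so equals $\Psi_t$.
\end{proof}

\begin{remark}\label{rem:borel}
Theorem \ref{th:main} yields measurable estimates through the following consequence of Lusin's separation theorem \cite[Section 14]{Ke}. Let $a$ and $b$ be Borel maps from a standard Borel space to Polish spaces. If $b$ is constant on the fibers of $a$, then $b=c\circ a$ for a Borel map $c$.

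For fixed $X$, $(V_j)$ and $\varphi$, this applies to the set of all $(\cA,H,u_0,w)$ with $w\in\Omega_\fm$. Indeed, condition \eqref{eq:lil} is Borel in $(H,w)$. The path $\rho$ depends continuously on $(\cA,u_0,w)$, with the $C^\infty$ topology on the coefficients, so separation fails on a countable union of closed sets.
\end{remark}

Let $S_+$ and $S_-$ be the closures of $\{\varphi>0\}$ and $\{\varphi<0\}$. The \emph{symmetry group} $G$ of a model consists of the homeomorphisms of $S$ that preserve $Q$, $S_+$ and $S_-$. Denote by $\cF^y_t$ and $\cF^W_t$ the completed $\sigma$-algebras generated by $y$ and by $W$ on $[0,t]$.

\begin{theorem}\label{th:filtration}
Let $\fm$ be a model whose symmetry group $G$ is finite.
\begin{itemize}
\item[(a)] In Theorem \ref{th:main}, the homeomorphism $\Psi_t$ does not depend on $t$.
\item[(b)] Assume that $G$ is trivial, and let $I\subset(0,T)$ be a nonempty open interval. There is a Borel map, not depending on $\cA$, $H$ or $u_0$, that almost surely takes $y|_I$ to $H$ and $u|_{I\times S}$.
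\item[(c)] Assume that the identity is the only element of $G$ that preserves the measure $\varphi u_0\,dx$. Then the restrictions of $u$ and $W$ to $(0,t]\times S$ are $\cF^y_t$-measurable. If in addition $S=X$, then $\cF_t^y=\cF^W_t$ for all $t\in[0,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
The supports of the positive and negative parts of $\rho_t$ are $S_+$ and $S_-$. So $\Psi_t$ maps $S_\pm$ onto $\wt S_\pm$, and $\Psi_s^{-1}\Psi_t\in G$ for $s,t\in I$. A continuous path in a finite group is constant, which proves (a).

If two models share $X$, $(V_j)$ and $\varphi$, then $\Psi_t\in G$. When $G$ is trivial, equality of the observations thus gives $\varphi u=\varphi\wt u$ on $I$. By continuity, $u=\wt u$ on $I\times S$. Remark \ref{rem:borel} gives (b).

For (c), let $w,\wt w\in\Omega_\fm$ give the same observation on $[0,t]$, where $t>0$. By (a), one element $\Psi\in G$ satisfies $\Psi_*\rho_s=\wt\rho_s$ for $0<s<t$. Letting $s\downarrow0$ shows that $\Psi$ preserves $\varphi u_0\,dx$, so it is the identity. Hence $u=\wt u$ on $(0,t]\times S$. By \eqref{eq:w} and continuity, $w=\wt w$ there too. Remark \ref{rem:borel} gives the measurability. Finally, $\cF^y_t\subset\cF^W_t$ by the definition of the solution.
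\end{proof}

The condition $S=X$ holds for every eigenfunction $\varphi$ of the Laplacian, by unique continuation.

\section{The total mass of the parabolic Anderson model}\label{sec:torus}

Let $X=\bT^d=\bR^d/2\pi\mathbb Z^d$ and $H=1/2$. Let the numbers $q_k$, $k\in\mathbb Z^d$, be strictly positive, depend only on $|k|$, and decay faster than any power of $|k|$. Put
$$
W(t,x)=\sum_{k\in\mathbb Z^d}\sqrt{q_k}\,B_k(t)e^{ik\cdot x}.
$$
Here $B_0$ is a real Brownian motion, the other $B_k$ are complex Brownian motions, $\mathbb E|B_k(t)|^2=t$, and the $B_k$ are independent except that $B_{-k}=\overline{B_k}$. We consider the It\^o equation
\begin{equation}\label{eq:pam}
du=\theta\Delta u\,dt+u\,dW,\qquad y(t)=\int_{\bT^d}u(t,x)\,dx,
\end{equation}
with $\theta>0$ and with $u_0$ as in (A3). This is a model with $\varphi=1$ and $\cA=\theta\Delta-\frac12\sum_kq_k$.

\begin{theorem}\label{th:torus}
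Consider \eqref{eq:pam} under the assumptions of this section.
\begin{itemize}
\item[(a)] Let $G_0$ be the group of isometries of $\bT^d$ that fix $u_0$. Up to null sets, $\cF^y_t$ consists exactly of the $G_0$-invariant events of $W|_{[0,t]}$. In particular, $\cF^y_t=\cF^W_t$ if $G_0$ is trivial.
\item[(b)] Let $I\subset(0,T)$ be a nonempty open interval. There are Borel functions $\widehat\theta_n$ of $y|_I$, not depending on $\theta$ or $u_0$, that converge to $\theta$ in probability. The laws of $y|_I$ for different values of $\theta$ are mutually singular, whatever the initial conditions.
\end{itemize}
\end{theorem}

Theorem \ref{th:main} leaves open a translation that may vary with time. We remove it by using high Fourier modes of $h=\ln u$. Put $b=\Delta u/u=\Delta h+|\nabla h|^2$, where $\nabla$ now denotes the spatial gradient. Write $h_k$ and $b_k$ for the coefficients of $e^{ik\cdot x}$ in $h$ and $b$. By \eqref{eq:w},
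$$
dh_k=\theta b_k\,dt+\sqrt{q_k}\,dB_k,\qquad k\ne0,\ t>0 .
$$
Points are polar for planar Brownian motion. By Girsanov's theorem and localization, $h_k$ almost surely has no zero on $(0,T]$. Write $h_k=r_ke^{i\alpha_k}$ with $r_k>0$ and $\alpha_k$ continuous, and put $R_k=\Re(e^{-i\alpha_k}b_k)$. It\^o's formula gives
\begin{align}
dr_k&=\Big(\theta R_k+\frac{q_k}{4r_k}\Big)dt+\sqrt{q_k/2}\;d\beta_k,\label{eq:r}\\
d\alpha_k&=\theta\Im(b_k/h_k)\,dt+\sqrt{q_k/2}\;r_k^{-1}\,d\beta_k' .\label{eq:alpha}
\end{align}
As $k$ ranges over one point of each pair $\pm k$, the $\beta_k$ and $\beta_k'$ are independent real Brownian motions. Let $\mathcal E$ be the set of the $2d$ unit vectors of $\mathbb Z^d$.

\begin{lemma}\label{lem:modes}
Fix $t\in(0,T]$ and $\mathbf e\in\mathcal E$, and let $k=n\mathbf e$. Then $\sum_{n\ge1}n^2r_k(t)^2/q_k=\infty$ almost surely, and $R_k(t)^2/q_k\to\infty$ in probability as $n\to\infty$.
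\end{lemma}

\begin{proof}
Put $\delta=1/(\theta n^2)$ and $\sigma=\sqrt{q_k\delta}$, and take $n$ so large that $\delta<t/2$. The variable $\zeta=\delta^{-1/2}(B_k(t)-B_k(t-\delta))$ is standard complex Gaussian. For $z\in\mathbb C$ define
$$
\ell_z(s,x)=2\sigma\Re\big(ze^{ik\cdot x}\big)\,\min\big\{(s-t+\delta)_+/\delta,\,1\big\}.
$$
Then $W^\circ=W-\ell_\zeta$ is independent of $\zeta$. Let $h^z$ be the logarithm of the solution driven by $W^\circ+\ell_z$, so that $h=h^\zeta$.

Fix $L>0$. Since $\sigma$ decays faster than any power of $n$, the path $\ell_{z-\zeta}$ tends to zero in $\bW$ in probability, uniformly in $|z|\le L$. By parabolic regularity the map $w\mapsto h\in C([t/2,t];C^2)$ is continuous on $\bW$. Hence the $W^\circ$-measurable variables
$$
M_n=\sup_{|z|\le L}\ \sup_{t/2\le s\le t}\|h^z(s)\|_{C^2}
$$
form a tight sequence. We condition on $W^\circ$ and assume that $M_n\le M$. Constants below may depend on $\theta$, $d$ and $M$.

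For $|z|,|z'|\le L$, the difference $\eta=h^z-h^{z'}$ vanishes at time $t-\delta$. On $[t-\delta,t]$ it solves
$$
\partial_s\eta=\theta\Delta\eta+\theta\big(\nabla h^z+\nabla h^{z'}\big)\cdot\nabla\eta
+\frac{2\sigma}\delta\Re\big((z-z')e^{ik\cdot x}\big).
$$
The maximum principle gives $\|\eta\|_\infty\le2\sigma|z-z'|$. Let $N^z$ be the $k$-th Fourier coefficient of $|\nabla h^z|^2$. One integration by parts gives
\begin{equation}\label{eq:N}
|N^z(s)-N^{z'}(s)|\le Cn\sigma|z-z'|,\qquad t-\delta\le s\le t .
\end{equation}
Put $Z(z)=h^z_k(t)/\sigma$. Taking the $k$-th coefficient of the equation for $\eta$ and using $\theta|k|^2=1/\delta$, we find
$$
\big|Z(z)-Z(z')-(1-e^{-1})(z-z')\big|\le\frac Cn|z-z'| .
$$
For large $n$ we thus have $\frac12|z-z'|\le|Z(z)-Z(z')|\le|z-z'|$. So the conditional law of $Z(\zeta)$, restricted to $\{|\zeta|\le L\}$, has density at most $4/\pi$ and is carried by a disc of radius $L$.

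We have $n^2r_k^2/q_k=|Z(\zeta)|^2/\theta$. Since $L$ and $M$ are arbitrary,
$$
\limsup_{n\to\infty}\bP\big(n^2r_k^2/q_k\le\varepsilon\big)\le4\theta\varepsilon .
$$
By Fatou's lemma, the terms of the series tend to zero with probability zero. This proves the first claim.

For the second claim, write
$$
R_k=-n^2\sigma\Big(|Z|-\Re\Big(\frac{\overline Z}{|Z|}\,\frac{N^\zeta(t)}{n^2\sigma}\Big)\Big),\qquad Z=Z(\zeta).
$$
By \eqref{eq:N}, for large $n$ the quantity $N^z(t)/(n^2\sigma)$ is a $\frac12$-Lipschitz function of $Z(z)$. Also $n^2\sigma=n\sqrt{q_k/\theta}$. Hence, for fixed $L'$, the values of $Z$ at which $|R_k|\le L'\sqrt{q_k}$ meet each ray from the origin in a set of diameter at most $4L'\sqrt\theta/n$. They also lie in a disc of radius $L$.

In polar coordinates, such a set has area at most $CLL'/n$, wherever the center $Z_0$ of the disc is. Indeed, if $|Z_0|\le2L$, then $|Z|\le3L$ on the disc. Otherwise $|Z|\le\frac32|Z_0|$ and the disc subtends an angle of at most $\pi L/|Z_0|$. Letting $n\to\infty$ and then $L,M\to\infty$, we obtain $\bP(|R_k|\le L'\sqrt{q_k})\to0$.
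\end{proof}

\begin{proof}[Proof of Theorem \ref{th:torus}]
By isotropy, $\sum_kq_k(k\cdot x)^2=c|x|^2$ for some $c>0$. Hence $d_Q(x,x')/\operatorname{dist}(x,x')\to\sqrt c$ as the distance tends to zero. A homeomorphism preserving $Q$ therefore preserves lengths of curves, and is an isometry of the flat torus. It has the form $x\mapsto Ax+a$, where $A$ is a signed permutation matrix.

Take two models of the form \eqref{eq:pam} with the same $(q_k)$, and paths in $\Omega_\fm$ and $\Omega_{\wt\fm}$ that give the same observation on an interval. By Theorem \ref{th:main}, on this interval
\begin{equation}\label{eq:shift}
\wt u(s,x)=u\big(s,Ax+a(s)\big),
\end{equation}
with $A$ constant and $a$ a continuous path in $\bR^d$. Then $\wt h_k=e^{iAk\cdot a}h_{Ak}$ and $\wt b_k=e^{iAk\cdot a}b_{Ak}$. For $\mathbf e\in\mathcal E$, call the \emph{data in the direction} $\mathbf e$ the processes
$$
r_{n\mathbf e},\qquad R_{n\mathbf e},\qquad \Im(b_{n\mathbf e}/h_{n\mathbf e}),\qquad n\geq1,
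$$
together with the increments of $\chi_n=\alpha_{n\mathbf e}/n-\alpha_{\mathbf e}$. The path $a$ cancels from all of them. So the data of $\wt u$ in the direction $\mathbf e$ equal the data of $u$ in the direction $A\mathbf e$. It\^o integrals below are computed by Karandikar's pathwise formula \cite{Ka}. They are then Borel functions of the integrand and of the increments of the integrator, and do not depend on the law.

\emph{Proof of (b).} Fix $s_1<s_2$ in $I$ and define
$$
\widehat\theta_n=\frac1{2d}\sum_{k\in n\mathcal E}
\frac{\int_{s_1}^{s_2}R_k\,\big(dr_k-\frac{q_k}{4r_k}\,ds\big)}{\int_{s_1}^{s_2}R_k^2\,ds},
$$
where a fraction with zero denominator is read as zero. This expression is unchanged by \eqref{eq:shift}. By Remark \ref{rem:borel} it is almost surely a Borel function of $y|_I$, the same for all $\theta$ and $u_0$.

By \eqref{eq:r}, each fraction with nonzero denominator equals $\theta+2^{-1/2}Y_k/\langle Y_k\rangle$, where $Y_k=q_k^{-1/2}\int_{s_1}^{s_2} R_k\,d\beta_k$. By Lemma \ref{lem:modes} and dominated convergence, $\int_{s_1}^{s_2}\min\{R_k^2/q_k,L\}\,ds\to L(s_2-s_1)$ in probability for every $L$. Thus $\langle Y_k\rangle\to\infty$ in probability. A time change to Brownian motion gives $Y_k/\langle Y_k\rangle\to0$, so $\widehat\theta_n\to\theta$ in probability. For two models with different $\theta$, a subsequence converges almost surely under both laws, and singularity follows.

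\emph{Proof of (a).} Now $\theta$ and $u_0$ are fixed. For $\mathbf e\in\mathcal E$ put $J_n=2n^2r_{n\mathbf e}^2/q_{n\mathbf e}$. By \eqref{eq:alpha},
$$
d\alpha_{\mathbf e}=\frac\theta n\Im\frac{b_{n\mathbf e}}{h_{n\mathbf e}}\,ds-d\chi_n+J_n^{-1/2}\,d\beta'_{n\mathbf e},\qquad n\ge1 .
$$
Average these identities over $n\le N$ with the weights $p_{n,N}=J_n/(J_1+\dots+J_N)$. On $[s_1,s_2]\subset(0,T]$, the average of the last terms is a local martingale with quadratic variation $\int_{s_1}^{s_2}(J_1+\dots+J_N)^{-1}ds$. The integrand is bounded by the continuous function $1/J_1$. By Lemma \ref{lem:modes} and Fubini's theorem, the integral tends to zero almost surely. Hence, in probability,
\begin{equation}\label{eq:phase}
\alpha_{\mathbf e}(s_2)-\alpha_{\mathbf e}(s_1)=\lim_{N\to\infty}\sum_{n=1}^N\int_{s_1}^{s_2}p_{n,N}
\Big(\frac\theta n\Im\frac{b_{n\mathbf e}}{h_{n\mathbf e}}\,ds-d\chi_n\Big).
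\end{equation}
Along a deterministic subsequence, \eqref{eq:phase} holds for all $\mathbf e$ and all rational $s_1,s_2$ on a Borel set $\Omega'\subset\Omega_\fm$ of full measure.

Let $w,\wt w\in\Omega'$ give the same observation on $[0,t]$, so that \eqref{eq:shift} holds on $(0,t)$. The right side of \eqref{eq:phase} uses only the data in the direction $\mathbf e$. So $\wt\alpha_{\mathbf e}$ and $\alpha_{A\mathbf e}$ have the same increments. Their difference is $A\mathbf e\cdot a(s)$ plus a constant. Since $\mathbf e$ is arbitrary, $a$ is constant.

Thus $\wt u(s)=u(s)\circ\Psi$ for a single isometry $\Psi$. Letting $s\downarrow0$ shows that $\Psi\in G_0$, and \eqref{eq:w} gives $\wt w(s)=w(s)\circ\Psi$ on $[0,t]$. By Remark \ref{rem:borel}, every $G_0$-invariant event of $W|_{[0,t]}$ belongs to $\cF^y_t$. Conversely, for $\Psi\in G_0$ the path $w\circ\Psi$ drives the solution $u\circ\Psi$, which has the same total mass. So $y$ is $G_0$-invariant.
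\end{proof}

For $H\ne1/2$, Theorem \ref{th:main} still gives \eqref{eq:shift} for the pathwise equation on the torus. We have not proved that $a$ is constant in that case.

\section{Examples}\label{sec:ex}

In the first two examples $X$ is the closure of a smooth bounded domain in $\bR^d$, and $Q(x,x')=e^{-|x-x'|^2}$. This covariance comes from the functions $e^{-|x|^2}2^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$, which satisfy (A1) and (A2). A homeomorphism preserves $Q$ exactly when it preserves Euclidean distances.

\medskip
\noindent{\bf Example 1.} {\it One Fourier coefficient of the heat equation.} Take
$$
du=\theta u_{xx}\,dt+u\,dW\quad\text{on }(0,\pi),\qquad y(t)=\int_0^\pi u(t,x)\sin(kx)\,dx,
$$
with zero boundary conditions, $u_0$ as in (A3), and any $H\in(0,1)$. The only candidate for a nontrivial symmetry is $x\mapsto\pi-x$.

For even $k$ this reflection exchanges $S_+$ and $S_-$, so $G$ is trivial. By Theorem \ref{th:filtration}, the $k$-th coefficient on any time interval determines all the other coefficients on that interval, with $\theta$, $H$ and $u_0$ unknown. Moreover $\cF^y_t=\cF^W_t$. For odd $k$ the solution is determined up to one reflection. This cannot be improved, since reflecting both $u_0$ and the noise leaves $y$ unchanged.

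\medskip
\noindent{\bf Example 2.} {\it An arbitrarily small sensor.} Let $d=2$, let $\cA$ be any elliptic operator as in Section \ref{sec:prelim}, and let $u_0$ satisfy (A3). Let $\varphi\geq0$ be smooth and positive exactly on the interior of a small scalene triangle inside $X$. Then $G$ is trivial, so $y|_{[0,t]}$ determines $W$ on $[0,t]\times S$. The series defining $W$ converges almost surely, locally uniformly for complex $x$ and uniformly in time. So $W(s,\cdot)$ is analytic and is determined by its restriction to $S$. Hence $\cF^y_t=\cF^W_t$, however small the triangle is.

\medskip
\noindent{\bf Example 3.} {\it The role of the assumptions.} Let $\cA=\theta\Delta$ and let $\varphi$ be an eigenfunction. If the noise is additive, $y$ solves a scalar Ornstein--Uhlenbeck equation and depends on $W$ only through $\int\varphi W\,dx$. If the noise is multiplicative with $Q\equiv1$, as for the heat equation in \cite{C10}, then $y$ is a geometric fractional Brownian motion and does not depend on the other Fourier coefficients of $u_0$. So neither the multiplicative form of the noise nor (A2) can simply be dropped from Theorem \ref{th:filtration}(b).

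Finally, take the uniform measure on $\bT^d$ and a covariance as in Section \ref{sec:torus}. Every tree functional then depends on the covariance only through $q_0$. Thus the reconstruction fails at the flat state $u\equiv1$. By Proposition \ref{prop:sep}, the solution started from this state is almost surely separating at every positive time.

\end{document}
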